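# Importance Weighted Active Learning Without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the label complexity theorem of Beygelzimer, Dasgupta and Langford for importance weighted active learning, including the generalization bound on which it rests. On the hypotheses that the learner retains, the importance weighted loss is, up to a common shift, a conditional expectation of a binomial frequency. Jensen's inequality can therefore replace the martingale analysis. The algorithm, the assumptions and the constants are unchanged, and the argument extends to classes of finite pseudo-dimension.

## 1. Introduction

An active learner decides which labels to buy by looking at the labels it already has. This can save many labels, but it makes the labeled examples dependent, so the usual analysis of passive learning no longer applies.

There are two standard responses. The first is specific to 0–1 loss. If the learner queries whenever its remaining hypotheses disagree, then their differences in empirical error are the same as on a fully labeled sample, and bounds for independent data apply (Dasgupta, Hsu and Monteleoni, 2007).

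The second handles general bounded losses. The algorithm IWAL(loss-weighting) of Beygelzimer, Dasgupta and Langford (2009), henceforth BDL, queries with a probability $p_t$ and gives the answer weight $1/p_t$. Their main theorem (BDL, Section 5.5) bounds its expected number of queries in $T$ rounds by

$$4\theta K\Big(L^*T+O\big(\sqrt{T\ln(|H|T/\delta)}\big)\Big).$$

Here $L^*$ is the best loss in the class $H$, $\theta$ is a disagreement coefficient, and $K$ is the slope asymmetry of the loss. Their proof builds a martingale for each pair of hypotheses and applies Azuma's inequality. The required bound on the increments holds only while both hypotheses survive, which is a random event. A complete version of that proof must therefore also stop each martingale at the right time.

### Importance weighting as conditional expectation

We show that the second approach reduces to the first. Round all the losses at time $t$ to 0 or 1 by comparing them with one uniform threshold. The rounded losses of the remaining hypotheses can differ only if this threshold falls in a certain interval of length $p_t$. We identify that event with the event that the learner queries. Averaging over the position of the threshold inside the interval then produces exactly the weight $1/p_t$ (lemma 2).

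This leaves one binomial variable per hypothesis. We need no martingale inequality, no stopping argument and no union bound over pairs. The generalization bound (theorem 1) follows in a few lines. The passage from there to label complexity (theorem 3) is BDL's argument, which we condense and give in full.

The proof is complete at the end of section 4.2, and the remainder is supplementary. It treats other ways of counting labels, extends the result to infinite classes, and gives an elementary proof of BDL's accompanying lower bound.

### Other related work

The later analyses of loss-weighting that we know of retain the martingale approach, while refining the algorithm or the disagreement coefficient (Cortes et al., 2019, 2020; Citovsky et al., 2023). Beygelzimer et al. (2010) dispense with the version space for 0–1 loss through a finer martingale analysis. Futami and Fujisawa (2026) give information-theoretic bounds when the query probabilities are bounded away from zero.

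Our ingredients are classical. Replacing a bounded function by the indicator of its subgraph is standard in empirical process theory (Pollard, 1984). Hoeffding (1963) handled sampling without replacement by writing a dependent sum as a conditional expectation of an independent one and applying Jensen's inequality. Our contribution is the coupling that gives importance weighted losses such a representation. We have not seen it elsewhere.

## 2. Preliminaries

Examples $(x_t,y_t)$ are drawn independently from a distribution $D$ on $X\times Y$, where $Y=\{-1,+1\}$. The class $H$ is a finite set of at least two maps $X\to Z$, and the loss is $l:Z\times Y\to[0,1]$. Let $h^*$ minimize $L(h)=\mathbf E\,l(h(x),y)$ over $H$, and put $L^*=L(h^*)$. We abbreviate

$$\ell_t(h)=l(h(x_t),y_t),\qquad \rho_x(f,g)=\max_y|l(f(x),y)-l(g(x),y)|.$$

Fix $\delta\in(0,1)$. Set $\Delta_0=1$ and $\Delta_t=\sqrt{(8/t)\ln(2t(t+1)|H|^2/\delta)}$ for $t\ge1$.

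> **Algorithm: IWAL(loss-weighting).** Start with $H_1=H$. In round $t=1,2,\dots$:
>
> 1. Observe $x_t$ and compute $p_t=\max_{f,g\in H_t}\rho_{x_t}(f,g)$.
> 2. Draw $Q_t\sim\mathrm{Bernoulli}(p_t)$, and query $y_t$ if $Q_t=1$.
> 3. Choose $h_t\in H_t$ to minimize $L_t(h)=\frac1t\sum_{s\le t}\frac{Q_s}{p_s}\ell_s(h)$, where $0/0=0$.
> 4. Keep $H_{t+1}=\{h\in H_t: L_t(h)\le L_t(h_t)+\Delta_t\}$.

The output $h_t$ is chosen within $H_t$, as it is in BDL's proof (see also Beygelzimer et al., 2010).

The one outside result in the main proof is Hoeffding's (1963) bound. If $\xi$ is an average of $t$ independent $[0,1]$-valued variables, minus its mean, then

$$\mathbf E\,e^{\lambda\xi}\le e^{\lambda^2/(8t)}\quad\text{for all real }\lambda.\tag{1}$$

For any variable $\xi$ satisfying (1) and any $u>0$, Markov's inequality with $\lambda=\pm4tu$ bounds each of $\mathbf P[\xi>u]$ and $\mathbf P[\xi<-u]$ by $e^{-2tu^2}$.

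## 3. A Generalization Bound

We first show that the learner keeps the best hypothesis and discards the poor ones. Let

$$G_t=\{h\in H: L(h)\le L^*+2\Delta_{t-1}\}.$$

**Theorem 1.** *With probability at least $1-\delta$, we have $h^*\in H_t\subseteq G_t$ for all $t\ge1$. On this event, $L(f)-L(g)\le2\Delta_{t-1}$ for all $f,g\in H_t$, and so $L(h_t)-L^*\le2\Delta_{t-1}$.*

The proof rests on the following coupling. Write $R=(x_t,y_t,Q_t)_{t\ge1}$ for the whole run, including the labels that were never queried.

**Lemma 2.** *There are thresholds $U_1,U_2,\dots$ such that the triples $(x_t,y_t,U_t)$ are i.i.d. with law $D\times\mathrm{Uniform}[0,1]$, and the quantities*

$$\hat L_t(h)=\frac1t\sum_{s\le t}\mathbf 1\big(U_s\le\ell_s(h)\big),\qquad \bar L_t(h)=\mathbf E[\hat L_t(h)\mid R]\qquad(h\in H)$$

*satisfy $L_t(f)-L_t(g)=\bar L_t(f)-\bar L_t(g)$ whenever $f,g\in H_t$.*

**Proof.** By the choice of $p_t$, some closed interval of length $p_t$ in $[0,1]$ contains $\ell_t(h)$ for all $h\in H_t$. Let $I_t$ be the leftmost one. After round $t$, use fresh randomness, hidden from the learner, to draw $U_t$ uniformly from $I_t$ if $Q_t=1$, and uniformly from $[0,1]\setminus I_t$ if $Q_t=0$.

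Given $(x_t,y_t)$ and all earlier rounds and thresholds, each of these two sets is chosen with probability equal to its length. So $U_t$ is conditionally uniform on $[0,1]$, which proves the first claim.

Now condition on $R$, which determines every $H_t$. If $f,g\in H_t$ and $s\le t$, then $\ell_s(f)$ and $\ell_s(g)$ both lie in $I_s$. The conditional density of $U_s$ on $I_s$ is $Q_s/p_s$, so

$$\mathbf P[U_s\le\ell_s(f)\mid R]-\mathbf P[U_s\le\ell_s(g)\mid R]=\frac{Q_s}{p_s}\big(\ell_s(f)-\ell_s(g)\big).$$

Averaging over $s\le t$ gives the second claim. ∎

**Proof of theorem 1.** For every $h\in H$, discarded or not, $t\hat L_t(h)$ is $\mathrm{Binomial}(t,L(h))$. Thus $\hat L_t(h)-L(h)$ satisfies (1). By Jensen's inequality, so does its conditional expectation $\bar L_t(h)-L(h)$. The event $A_t$ that $|\bar L_t(h)-L(h)|>\Delta_t/2$ for some $h\in H$ therefore has

$$\mathbf P[A_t]\le2|H|e^{-t\Delta_t^2/2}\le\frac18\Big(\frac{\delta}{t(t+1)}\Big)^4.\tag{2}$$

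These probabilities sum to less than $\delta$.

Suppose that $h^*\in H_t$ and that $A_t$ does not occur. By lemma 2, every $h\in H_t$ satisfies

$$0\le L(h)-L^*\le L_t(h)-L_t(h^*)+\Delta_t.$$

Taking $h=h_t$ shows that $h^*\in H_{t+1}$. For $h\in H_{t+1}$ the right side is at most $2\Delta_t$, so $H_{t+1}\subseteq G_{t+1}$. Since $H_1=G_1=H$, the theorem follows by induction. ∎

## 4. Label Complexity

The learner queries to the extent that its hypotheses disagree, and these all lie in $G_t$. It remains to bound the disagreement within this deterministic set.

### 4.1 Two parameters of the learning problem

Both definitions are BDL's. The second generalizes that of Hanneke (2007).

**Definition.** The *slope asymmetry* $K$ is the least constant $K\ge1$ such that, for all $z,z'\in Z$,

$$\max_y|l(z,y)-l(z',y)|\le K\min_y|l(z,y)-l(z',y)|.$$

**Definition.** Let $B(r)=\{h\in H:\mathbf E_x\rho_x(h,h^*)\le r\}$. The *disagreement coefficient* $\theta$ is the least constant such that, for all $r>0$,

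$$\mathbf E_x\max_{h\in B(r)}\rho_x(h,h^*)\le\theta r.$$

We assume that $K$ is finite, since otherwise there is nothing to prove.

### 4.2 Upper bound on label complexity

Let $q_t=\mathbf E_x\max_{f,g\in H_t}\rho_x(f,g)$ be the expected number of labels requested in round $t$, given the earlier rounds. As in BDL's proof, the expected number of labels through round $T$ means $\sum_{t\le T}q_t$.

**Theorem 3.** *With probability at least $1-\delta$, for all $T\ge1$,*

$$\sum_{t\le T}q_t\ \le\ \Lambda_T:=4\theta K\Big(L^*T+1+\sqrt{32\,T\ln(2T^2|H|^2/\delta)}\Big).$$

**Proof.** Losses are nonnegative, so $\rho_x(h,h^*)\le K\big(l(h(x),y)+l(h^*(x),y)\big)$ for every $(x,y)$. Taking expectations gives $G_t\subseteq B\big(2K(L^*+\Delta_{t-1})\big)$.

Put $\pi_t(x)=\max_{f,g\in G_t}\rho_x(f,g)$. By the triangle inequality,

$$\mathbf E_x\pi_t(x)\le2\,\mathbf E_x\max_{h\in G_t}\rho_x(h,h^*)\le4\theta K(L^*+\Delta_{t-1}).\tag{3}$$

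On the event of theorem 1 we have $q_t\le\mathbf E_x\pi_t(x)$. Now sum (3) over $t\le T$, using $\sum_{1\le t<T}t^{-1/2}\le2\sqrt T$. ∎

This completes the proof of BDL's theorem.

### 4.3 Other ways of counting labels

One may also ask about the actual count $N=\sum_{t\le T}Q_t$. The wording of BDL's theorem suggests a further quantity, $\mathbf E[N\mid\text{data}]$, in which all the coins are averaged out at once. Their proof addresses neither. We recover the same bound for the first. For the second we recover it for monotone margin losses, such as 0–1 and logistic loss. For general losses we obtain it with leading coefficient $4\theta K+\delta$.

If $\mathbf E_x\rho_x(h,h^*)=0$ for all $h$, then $N=0$ almost surely. Otherwise, taking $r$ to be a positive value of this distance shows that $\theta\ge1$. We assume this below, so the additional sublinear terms are absorbed by BDL's $O(\cdot)$.

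**Proposition 4.** *Fix $T$, and let $\Lambda_T'=\Lambda_T+\sqrt{T\ln(2/\delta)}$.*

*(a) With probability at least $1-\delta$, $N\le\Lambda_T'$.*

*(b) With probability at least $1-\delta$ over the data, $\mathbf E[N\mid\text{data}]\le\Lambda_T'+1+\delta L^*T$.*

*(c) If $Z\subseteq\mathbb R$ and $l(z,y)=\phi(yz)$ with $\phi$ monotone, then (b) holds without the term $\delta L^*T$.*

**Proof.** (a) Generate the coins as $Q_t=\mathbf 1(V_t\le p_t)$, with independent uniform $V_t$. By (2), with probability at least $1-\delta/2$ no $A_t$ occurs, and then $N\le\sum_{t\le T}\mathbf 1(V_t\le\pi_t(x_t))$. This sum has independent terms and mean at most $\Lambda_T$. By (1), it exceeds $\Lambda_T'$ with probability at most $\delta/2$.

(b) Let $W$ count the rounds $t\le T$ with $H_t\not\subseteq G_t$. Then

$$\mathbf E[N\mid\text{data}]\le\sum_{t\le T}\pi_t(x_t)+\mathbf E[W\mid\text{data}].$$

The sum again exceeds $\Lambda_T'$ with probability at most $\delta/2$. By the proof of theorem 1,

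$$\mathbf EW\le T\,\mathbf P[h^*\text{ is ever discarded}]+\sum_t\mathbf P[A_t].$$

Discarding $h^*$ in round $t$ requires $A_t$. By lemma 2, it also requires $t\bar L_t(h^*)>t\Delta_t\ge2$. Writing $S=t\hat L_t(h^*)$, Markov's and Jensen's inequalities bound the probability of the latter event by

$$\mathbf E(S-1)_+\le\mathbf E\,S(S-1)\le(tL^*)^2.$$

Taking the geometric mean of this bound and (2), we see that $h^*$ is discarded in round $t$ with probability at most $\delta^2L^*/(2t(t+1))$. Hence $\mathbf EW\le\delta^2(L^*T+1)/2$. By Markov's inequality, $\mathbf E[W\mid\text{data}]\le\delta(L^*T+1)$ with probability at least $1-\delta/2$.

(c) Fix $(x,y)$ and $f,g\in G_t$. If $f(x)$ and $g(x)$ lie on the same side of $h^*(x)$, then $\rho_x(f,g)\le\max_{h\in G_t}\rho_x(h,h^*)$. Otherwise one of them, say $g$, has $l(g(x),y)\le l(h^*(x),y)$, and so $\rho_x(g,h^*)\le K\,l(h^*(x),y)$. Together these cases give

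$$\pi_t(x)\le\max_{h\in G_t}\rho_x(h,h^*)+K\,l(h^*(x),y).$$

Thus $\mathbf E_x\pi_t(x)\le2\theta K(L^*+\Delta_{t-1})+KL^*$. This improves (3) by at least $L^*$ per round, which pays for the term $\delta L^*T$. ∎

### 4.4 Infinite hypothesis classes

The same thresholds serve all hypotheses, so uniform convergence bounds for independent data also transfer. Let $H$ be countable and contain a minimizer $h^*$. In the algorithm, replace maxima by suprema and $L_t(h_t)$ by $\inf_{h\in H_t}L_t(h)$. Suppose the sets $\{(x,y,u):u\le l(h(x),y)\}$ have finite VC dimension $d\ge1$. This is the pseudo-dimension of the loss class.

**Corollary 5.** *There is an absolute constant $C$ such that, with slack $\Delta_t=2C\sqrt{d/t}+\sqrt{(2/t)\ln(t(t+1)/\delta)}$, the following holds with probability at least $1-\delta$. For all $t$ we have $h^*\in H_t\subseteq G_t$, and for all $T$,*

$$\sum_{t\le T}q_t\le4\theta K\Big(L^*T+O\big(\sqrt{T(d+\ln(T/\delta))}\big)\Big).$$

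**Proof.** The variable $F=\sup_h|\hat L_t(h)-L(h)|$ is the uniform deviation of $t$ i.i.d. points over a class of sets of VC dimension $d$. Any such variable has $\mathbf EF\le C\sqrt{d/t}$ (Vershynin, 2018, Section 8.3). Changing one point changes $F$ by at most $1/t$, so $F-\mathbf EF$ satisfies (1) (McDiarmid, 1989). By Jensen's inequality, so does $\mathbf E[F\mid R]-\mathbf EF$.

Since $\sup_h|\bar L_t(h)-L(h)|\le\mathbf E[F\mid R]$, we get $\mathbf P[A_t]\le\delta/(t(t+1))$. The proofs of theorems 1 and 3 now go through, taking the infimum over $h\in H_t$ in place of $h=h_t$. ∎

## 5. A Lower Bound on Label Complexity

BDL complement their theorem with a lower bound for 0–1 loss, strengthening one of Kääriäinen (2006). We keep their family of distributions. In place of their case analysis and Slud's inequality, we track squared posterior means, a device familiar from repeated games (Aumann and Maschler, 1995). For other approaches to such bounds, see Raginsky and Rakhlin (2011) and Hanneke (2014).

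**Theorem 6.** *Let $0<2\epsilon\le\eta\le1/4$, and let $H$ be a class of binary classifiers of finite VC dimension $d\ge3$. For every active learner making at most $n<d\eta^2/(768\epsilon^2)$ queries, there is a distribution on which the best error in $H$ is $\eta$, and on which the learner attains error at most $\eta+\epsilon$ with probability less than $1/2$.*

**Proof.** Let $m$ be the largest integer below $d$ with $m\equiv2\pmod4$, so that $m\ge d/3$. Take shattered points $x_0,\dots,x_m$ and independent uniform signs $b_1,\dots,b_m$. Put $\beta=2\eta+4\epsilon\le1$ and $a=4\epsilon/\beta\le1/2$. Give $x_0$ mass $1-\beta$ and label $+1$. Give each other $x_i$ mass $\beta/m$ and a label with mean $ab_i$.

The best error is $\beta(1-a)/2=\eta$. The output $h$ has error at least $\eta+2\epsilon(1-S/m)$, where $S=\sum_{i\ge1}b_ih(x_i)$. Since $S$ is even and $m/2$ is odd, success requires $S\ge m/2+1$.

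Condition on the learner's view, including its random bits. The likelihood factorizes, so the $b_i$ remain independent. Call their conditional means $\mu_i$. A fresh label at $x_i$ equals $y$ with probability $(1+a\mu_iy)/2$. By Bayes' rule it changes only $\mu_i$, adding $ay(1-\mu_i^2)/(1+a\mu_iy)$. This change has mean zero and variance

$$\frac{a^2(1-\mu_i^2)^2}{1-a^2\mu_i^2}\le a^2.$$

The means start at zero, so at the end $\mathbf E\sum_i\mu_i^2\le na^2<m/64$.

Given the final view, $S$ has variance at most $m$ and mean $M=\sum_i\mu_ih(x_i)$. By Cauchy–Schwarz, $\mathbf EM^2\le(m/8)^2$. Therefore

$$\mathbf E(S+2)^2\le m+(2+m/8)^2<\tfrac12(m/2+3)^2.$$

By Markov's inequality, the success probability is less than $1/2$ on average over the signs, and hence for some fixed choice of them. ∎

BDL also include $d=2$. There $m=1$, and a blind guess succeeds on this family with probability exactly $1/2$, so we claim nothing at that probability. The same calculation bounds the success probability by $(1+a\sqrt n)/2$. This gives $n=\Omega(\eta^2/\epsilon^2)$ for every fixed success probability above $1/2$.

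## 6. Conclusion

On the hypotheses it retains, loss-weighting makes the comparisons that a passive learner would make with rounded losses, averaged over the rounding given the run. Averaging can only decrease exponential moments. The adaptivity of the queries therefore needs no concentration inequality of its own, and the label complexity theorem follows from a bound for the binomial distribution.
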